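# Complex-Field Poles of the Magnetoconductance in the Unitary Random Matrix Model of a Chaotic Microstructure

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the unitary random matrix model of a chaotic microstructure, the zero-temperature conductance of a single sample is a rational function of the magnetic field $b$. We ask where its poles lie in the complex $b$ plane. For a fixed number $M$ of channels with arbitrary transmission coefficients, at the band center and in the limit of large matrix dimension, we obtain their mean density in closed form. The derivation is rigorous and uses the Kac–Rice formula. Near the real axis the density is proportional to $|{\rm Im}\,b|^{M-1}$. For small $r$, the probability that the Taylor series of the conductance has radius of convergence below $r$ is asymptotic to an explicit multiple of $r^{M+1}$. For ideal leads and $M\to\infty$, the poles withdraw from a strip whose width equals the correlation field of the semiclassical squared Lorentzian.

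---

The conductance of a chaotic ballistic microstructure varies with the magnetic field in an irregular but reproducible way [1]. Theory has mostly described these traces by their autocorrelation function $C$. For many channels, $C$ is a squared Lorentzian [2,3].

Gossiaux, Pluhař and Weidenmüller [4], hereafter GPW, studied $C$ for a small even number $M$ of channels. They found that its expansion in the field difference $b$ exists only up to order $b^M$. For $M=2$, their simulations point to a term $|b|^3$, whose origin they left open. (The expansion for large $b$ followed in Ref. [5].) Yet each individual trace in their model is a rational function of the field with no singularity on the real axis. This raises the question of where the poles of a single trace lie, and how close they come to real fields. The idea that complex singularities govern the fine structure of a random analytic signal is an old one, see Frisch and Morf [6]. We know of no calculation of these singularities for the magnetoconductance.

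Several neighboring problems have been solved. Fyodorov and Sommers [7] obtained the density of poles in the complex *energy* plane, and Fyodorov and Khoruzhenko [8] their correlations. Recent developments are found in Refs. [9,10]. For a *closed* system, Kieburg, Verbaarschot and Zafeiropoulos [11,12] determined the complex spectrum of the Wilson Dirac operator, which amounts to a Hermitean random matrix perturbed by a matrix with eigenvalues $\pm1$. The complex parameter values at which two levels coalesce have also been studied [13], but these are not singularities of the scattering matrix. On the real axis, Brouwer et al. [14] found algebraic tails in the distribution of the first derivative of the conductance for $M=2$.

These results do not answer our question. A change of field moves some levels up and others down. The poles therefore lie on both sides of the real axis, and they turn out to fill the plane. With $b=x+iy$ measured in the units of GPW, we prove for their model, in the limit of large dimension, that the poles of the scattering matrix have the mean density

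$$
\rho(y)=\frac1{2\pi}\frac{d^2}{dy^2}\int_{-1}^{1}d\lambda\;
\mathbb E\Big[\,yZ+2\lambda y^2-\sum_{c=1}^M\frac{\varepsilon_c}{2(2/T_c-1+\lambda)}\Big]_+ . \tag{1}
$$

Here $T_c$ are the transmission coefficients and $[\xi]_+=\max(\xi,0)$. The variable $Z$ is a standard Gaussian, the $\varepsilon_c$ are standard exponentials, and all are independent. We also allow the levels to drift with the field. The resulting formula contains the energy-plane density of Ref. [7] as a limiting case.

Our starting point is the Kac–Rice formula [15]. As in the work of Edelman, Kostlan and Shub [16], we split off one null vector and are left with the average of a determinant. That average is found from the standard duality for characteristic polynomials, see e.g. Ref. [17]. No inverse determinants occur, so there are no Efetov–Wegner terms.

Section 1 gives a formula for the density at finite dimension. Its limit is taken in Section 2. Section 3 treats the poles near the real axis, and Section 4 the case of many channels. Section 5 is a summary. Two algebraic facts are proved in the Appendices.

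## 1 Formulation of the Problem

### 1.1 Physical Assumptions

Let $H^{(I)}$ and $H^{(II)}$ be independent $N\times N$ matrices from the Gaussian unitary ensemble (GUE), normalized by $\mathbb E\,H_{\mu\nu}H_{\mu'\nu'}=\delta_{\mu\nu'}\delta_{\mu'\nu}/N$. The Hamiltonian at field $b$ is

$$
H(b)=H^{(I)}+\frac{b}{\sqrt N}H^{(II)}+\frac{vb}{N}. \tag{2}
$$

The real constant $v$ is the mean level velocity in units of its standard deviation. The model of GPW has $v=0$. Their two Hamiltonians are $H(\mp b/2)$, and their parameter $t$ equals $b^2/4$.

The leads are described by $\Omega={\rm diag}(X_1,\dots,X_M,0,\dots,0)$, with $M\ge1$ and $X_c>0$ fixed. We put

$$
T_c=\frac{4X_c}{(1+X_c)^2},\qquad \kappa_c=\frac2{T_c}-1=\frac{1+X_c^2}{2X_c}\ge1 .
$$

Ideal leads have $X_c=T_c=\kappa_c=1$. The Fermi energy is zero. With $D(b)=H(b)-i\Omega$, the scattering matrix and the conductance are

$$
S_{cc'}=\delta_{cc'}+2i\sqrt{X_cX_{c'}}\,[D^{-1}]_{cc'},\qquad
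g=\sum_{c\in{\rm lead}\,1}\ \sum_{c'\in{\rm lead}\,2}\big(|S_{cc'}|^2+|S_{c'c}|^2\big).
$$

Whenever $g$ is mentioned, each lead is assumed to carry at least one channel. We continue $g$ to complex $b$ by replacing $|S_{cc'}(b)|^2$ with $S_{cc'}(b)S_{cc'}(b^*)^*$.

Let $b_j$ denote the zeros of $d(b)=\det D(b)$. The following fact is proved in Appendix 6.1.

**Lemma 1.** *Almost surely $d$ has degree $N$, and the $2N$ points $b_j,b_j^*$ are distinct. These points are exactly the poles of $g$.*

We call the $b_j$ the poles, and write $\rho_N(b)$ for their mean density with respect to $dx\,dy$. The poles of $g$ then have density $\rho_N(b)+\rho_N(b^*)$.

The standard Gaussian density and distribution function are denoted by $\varphi$ and $\Phi$. Constants $K$ may depend on $M$, on the $X_c$, on $v$ and on a bound for the fields involved. They do not depend on $N$, which is always taken sufficiently large.

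### 1.2 Kac–Rice Approach

By Lemma 1, the poles correspond one-to-one to the solutions of $D(b)\psi=0$ with $y\neq0$ and $\psi\in\mathbb{CP}^{N-1}$.

We count them with the Kac–Rice formula ([15], Chapter 6). Consider a smooth Gaussian map between spaces of equal dimension whose value at each point is non-degenerate. Its mean density of zeros is the probability density of the value at $0$, times the conditional mean of the modulus of the Jacobian. A non-negative weight attached to the zeros may be inserted in that mean. With finitely many Gaussian variables, as here, this is an instance of the coarea formula.

Our map is holomorphic, so its real Jacobian is the squared modulus of the complex one. At a unit vector $\psi$ we use the chart $\chi\mapsto\psi+\chi$ with $\chi\perp\psi$. The corresponding volume of $\mathbb{CP}^{N-1}$ is $\pi^{N-1}/(N-1)!$.

In an orthonormal basis with first vector $\psi$, we write

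$$
H^{(I)}=\begin{pmatrix}a_0&a^\dagger\\ a&\tilde H^{(I)}\end{pmatrix},\quad
H^{(II)}=\begin{pmatrix}Z/\sqrt N&h^\dagger\\ h&\tilde H^{(II)}\end{pmatrix},\quad
\Omega=\begin{pmatrix}\gamma/N&u^\dagger/\sqrt N\\ u/\sqrt N&\tilde\Omega\end{pmatrix}.
$$

Let $\zeta_c=\sqrt N\psi_c$, $c\le M$, be the channel components of $\psi$ in the original basis. Let $\tilde e_c$ be the projection of the $c$th original basis vector onto $\psi^\perp$. Then

$$
\gamma=\sum_cX_c|\zeta_c|^2,\qquad u=\sum_cX_c\zeta_c\tilde e_c,\qquad
\tilde\Omega=\sum_cX_c\tilde e_c\tilde e_c^\dagger , \tag{3}
$$

and $|u|^2=\sum_cX_c^2|\zeta_c|^2-\gamma^2/N$. With $s=\gamma/y$, the condition $D(b)\psi=0$ reads

$$
Z+v=s,\qquad a_0=-\frac{xs}{N},\qquad a=-\frac{bh-iu}{\sqrt N}. \tag{4}
$$

Put $\sigma=1+|b|^2/N$. The first component of $D(b)\psi$ is independent of the remaining $N-1$ components. Their probability densities at zero are, respectively,

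$$
\frac{N^{3/2}}{|y|}\,\varphi(s-v)\,\varphi\Big(\frac{xs}{\sqrt N}\Big),\qquad
\Big(\frac N{\pi\sigma}\Big)^{N-1}e^{-|u|^2/\sigma}. \tag{5}
$$

Given (4), the vector $h$ is complex Gaussian with mean $ib^*u/(N\sigma)$ and covariance $1/(N\sigma)$. All moments of $|h|$ are therefore bounded. The lower block $\tilde H(b)$ of $H(b)$ keeps its distribution and is independent of $h$.

Under the condition (4), the first column of $D(z)$ is $(z-b)\,(s/N,\ h/\sqrt N)$ for every complex $z$. Multiplying the first row and the first column by $\sqrt N$ gives $N\,d(z)=(z-b)J(z)$, where

$$
J(z)=\det\begin{pmatrix}s&2i(yh-u)^\dagger+(z-b)h^\dagger\\ h&\tilde H(z)-i\tilde\Omega\end{pmatrix}. \tag{6}
$$

The complex Jacobian is the determinant of $D(b)$ with its first column replaced by $\partial_bD\,\psi$. It equals $J(b)/N$. Collecting the factors, we obtain the exact formula

$$
\rho_N(b)=\frac{k_N}{\sigma^{N-1}|y|}\;
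\mathbb E\Big[\varphi(s-v)\,e^{-x^2s^2/2N-|u|^2/\sigma}\;\frac{e^N}{N}|J(b)|^2\Big]. \tag{7}
$$

The average runs over $\tilde H$, over the conditioned $h$, and over a uniformly distributed unit vector $\psi$. By Stirling's formula,

$$
k_N=\frac{N^{N-1/2}e^{-N}}{\sqrt{2\pi}\,(N-1)!}\longrightarrow\frac1{2\pi}.
$$

### 1.3 Saddle-Point Evaluation

We first average over $\tilde H$. Let $V$ be a fixed matrix which maps a subspace of fixed dimension $k$ into itself and vanishes on the orthogonal complement. We identify $V$ with a $k\times k$ matrix. For $p=(p_0,p_1,p_2,p_3)\in\mathbb R^4$ we define

$$
q_1=-i\sqrt{1+b^2/N}\,(p_3+p_0)+\frac{vb}N,\qquad
q_2=i\sqrt{1+b^{*2}/N}\,(p_3-p_0)+\frac{vb^*}N,
$$

together with $w=\sqrt\sigma\,(p_1+ip_2)$ and $\Lambda=|w|^2+q_1q_2$. Appendix 6.2 gives

$$
\mathbb E|\det(\tilde H(b)+V)|^2=\frac{N^2}{\pi^2}\int d^4p\;e^{-N|p|^2}\Lambda^{N-1-k}
\det\big[|w|^2+(V^\dagger+q_2)(V+q_1)\big]. \tag{8}
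$$

For bounded $b$ we have $\Lambda=\Lambda_0+\Lambda_1/N+O((1+|p|^2)/N^2)$, with

$$
\Lambda_0=r^2-p_0^2,\qquad r^2=p_1^2+p_2^2+p_3^2,
$$

$$
\Lambda_1=|b|^2(p_1^2+p_2^2)+(x^2-y^2)(p_3^2-p_0^2)-2v(yp_3+ixp_0).
$$

The function $|\Lambda_0|e^{-|p|^2}$ has maximum $e^{-1}$. It is attained on the sphere $p_0=0$, $r=1$, and at the two points $p_0=\pm1$, $r=0$. Outside a fixed neighborhood of these sets, $|\Lambda|e^{-|p|^2}$ stays below a constant smaller than $e^{-1}$. That region contributes exponentially less than $e^{-N}$ to (8). The two points are non-degenerate maxima in four dimensions and contribute $O(e^{-N})$.

Near the sphere,

$$
\ln\Lambda_0-|p|^2=-1-2(r-1)^2-2p_0^2+\dots,
$$

so the two transverse integrations give the factor $\pi/2N$. On the sphere we put $p_3=\lambda$. The surface element is $2\pi\,d\lambda$, and

$$
\Lambda_1=|b|^2-2\lambda^2y^2-2\lambda vy,\qquad q_1\to-i\lambda,\qquad q_2\to i\lambda,\qquad |w|^2\to1-\lambda^2 .
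$$

The sphere thus contributes at order $Ne^{-N}$, and Laplace's method proves the following.

**Lemma 2.** *Uniformly for bounded $b$ and $V$,*

$$
\frac{e^N}{N}\,\mathbb E|\det(\tilde H(b)+V)|^2\to
e^{|b|^2}\!\int_{-1}^1\!d\lambda\,e^{-2\lambda^2y^2-2\lambda vy}
\det\big[1-\lambda^2+(V-i\lambda)^\dagger(V-i\lambda)\big].
$$

## 2 The Density of Poles

### 2.1 A Uniform Bound

For a matrix $G$ and vectors $f_1,f_2$ with directions $\hat f_1,\hat f_2$, we have

$$
\det\begin{pmatrix}s&f_2^\dagger\\ f_1&G\end{pmatrix}
=s\det G+|f_1||f_2|\,\big[\det(G-\hat f_1\hat f_2^\dagger)-\det G\big].
$$

We apply this identity to (6) and use Lemma 2 with $k=M+2$ for each term. For bounded $b$ and $z$ the result is

$$
\frac{e^N}N\,\mathbb E\big(|J(z)|^2\,\big|\,\psi,h\big)\le K\big(s^2+|h|^4+|h|^2|u|^2\big). \tag{9}
$$

Since $|u|^2\le K\gamma=K|ys|$, the average of the right-hand side over $h$ is at most $K(1+s^2)$.

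The vector $\zeta\in\mathbb C^M$ has probability density

$$
\frac{(N-1)!}{(N-M-1)!\,(\pi N)^M}\Big[1-\frac{|\zeta|^2}N\Big]_+^{N-M-1}.
$$

This is bounded by $\pi^{-M}$ and tends to $\pi^{-M}e^{-|\zeta|^2}$. In particular, the density of $\gamma$ is at most $K\gamma^{M-1}$. Substituting $\gamma=|ys|$, we find

$$
\frac1{|y|}\,\mathbb E\Big[\varphi(s-v)\frac{e^N}N|J(z)|^2\Big]\le K|y|^{M-1},
\qquad \rho_N(b)\le K|y|^{M-1}. \tag{10}
$$

### 2.2 The Limit of Large Dimension

We fix $b$ with $y\ne0$. The function $(1+s^2)\varphi(s-v)$ is Lebesgue integrable in $\zeta$. By dominated convergence, the limit in (7) can therefore be taken at fixed $\zeta\neq0$.

Eq. (6) gives $J(b)=s\det(\tilde H(b)+V)$ with

$$
V=-i\tilde\Omega-\frac{2i}{s}\,h\,(yh-u)^\dagger .
$$

The Gram matrix of $\tilde e_1,\dots,\tilde e_M,h$ tends to the unit matrix in probability. We orthonormalize these vectors and write $X={\rm diag}(X_c)$. Eq. (3) then shows that

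$$
V-i\lambda\longrightarrow-i\begin{pmatrix}X+\lambda&0\\ -2(X\zeta)^\dagger/s&\lambda+2y/s\end{pmatrix}. \tag{11}
$$

Lemma 2 applies with $k=M+1$. The bound (9) supplies uniform integrability in $h$.

For the matrix (11), the argument of the determinant in Lemma 2 is ${\rm diag}(m_1,\dots,m_M,1-\lambda^2)$ plus a term of rank one formed from the last row. Here

$$
m_c=1-\lambda^2+(X_c+\lambda)^2=2X_c(\kappa_c+\lambda).
$$

Put $\tau=\sum_cX_c^2|\zeta_c|^2/m_c$. Then $s^2$ times the determinant equals $\mathcal B\prod_cm_c$, where

$$
\begin{aligned}
\mathcal B&=(1-\lambda^2)(s^2+4\tau)+(\lambda s+2y)^2\\
&=(s+2\lambda y)^2+4(1-\lambda^2)(y^2+\tau).
\end{aligned} \tag{12}
$$

The factor $e^{|b|^2}$ of Lemma 2 cancels the limit of $\sigma^{N-1}$ in (7). Hence $\rho_N(b)$ converges to a limit independent of $x$,

$$
\rho(y)=\frac1{2\pi|y|}\int_{-1}^1\!d\lambda\,e^{-2\lambda^2y^2-2\lambda vy}
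\int\prod_c\Big(\frac{m_c}{\pi}e^{-(1+X_c^2)|\zeta_c|^2}d^2\zeta_c\Big)\varphi(s-v)\,\mathcal B . \tag{13}
$$

We use $\sum_c(1+X_c^2)|\zeta_c|^2=\sum_cm_c|\zeta_c|^2-2\lambda ys$ and complete the square in $s$. The quantities $\varepsilon_c=m_c|\zeta_c|^2$ become independent standard exponentials. With

$$
\alpha_c=\frac1{2(\kappa_c+\lambda)},\qquad
\gamma_\lambda=\sum_c\alpha_c\varepsilon_c,\qquad
\tau=\sum_c\alpha_c^2\varepsilon_c,\qquad s=\frac{\gamma_\lambda}y,
$$

we arrive at

$$
\rho(y)=\frac1{2\pi}\int_{-1}^1d\lambda\;\mathbb E\Big[\frac{\varphi(s-v-2\lambda y)}{|y|}\,\mathcal B\Big]. \tag{14}
$$

For later use we note that $\kappa_c\ge1$ implies $(1-\lambda^2)\tau\le\gamma_\lambda$.

### 2.3 Closed Form

Let $Z$ now be a standard Gaussian independent of the $\varepsilon_c$. We define

$$
\xi_\lambda=(Z+v)y+2\lambda y^2-\gamma_\lambda,\qquad
F(y)=\int_{-1}^1d\lambda\;\mathbb E[\xi_\lambda]_+ . \tag{15}
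$$

Given the $\varepsilon_c$, the density of $\xi_\lambda$ at zero is $\varphi(s-v-2\lambda y)/|y|$. Under the average we write $\delta(\xi_\lambda)$ for this factor.

At $\xi_\lambda=0$ we have $\partial_y\xi_\lambda=s+2\lambda y$. With $Q(\lambda)=\mathbb P(\xi_\lambda>0)$, it follows that

$$
F''(y)=\int_{-1}^1d\lambda\,\Big(\mathbb E\big[\delta(\xi_\lambda)(s+2\lambda y)^2\big]+4\lambda\,Q(\lambda)\Big). \tag{16}
$$

The differentiations are allowed because, after averaging over $Z$, the derivatives are bounded uniformly in $\lambda$ and $\varepsilon_c$ on compact sets of $y\ne0$.

The distribution of $\xi_\lambda$ is that of $\xi_0$ reweighted by $e^{2\lambda\xi}$, as one checks on each independent summand. Thus $Q'(\lambda)=2\,{\rm Cov}(\xi_\lambda,1_{\xi_\lambda>0})$. Integration by parts gives the rules

$$
{\rm Cov}(Z,f)=\mathbb E\,\partial_Zf,\qquad
{\rm Cov}(\varepsilon_c,f)=\mathbb E\,[\varepsilon_c\,\partial_{\varepsilon_c}f].
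$$

They yield $Q'(\lambda)=2\,\mathbb E[\delta(\xi_\lambda)(y^2+\tau)]$. Since $Q$ is bounded and increasing,

$$
\int_{-1}^14\lambda\,Q\,d\lambda=\int_{-1}^12(1-\lambda^2)\,Q'\,d\lambda
=\int_{-1}^14(1-\lambda^2)\,\mathbb E\big[\delta(\xi_\lambda)(y^2+\tau)\big]\,d\lambda .
$$

The two terms of (16) are therefore the two terms in the second line of (12). Together with (10) and the absence of real poles, this proves our central result.

**Theorem 1.** *In the model of Subsection 1.1, with $M\ge1$, $X_c>0$ and real $v$ fixed,*

$$
\lim_{N\to\infty}\rho_N(x+iy)=\rho(y)=\frac{F''(y)}{2\pi}\qquad(y\neq0), \tag{17}
$$

*where $F$ is given by (15). The mean number of poles in any bounded Borel set converges to the integral of $\rho$ over that set.*

For $v=0$ this is Eq. (1), and $\rho$ is even.

### 2.4 Special Cases

*Ideal leads, $v=0$.* This is the case considered by GPW. Here $\gamma_\lambda$ has a Gamma distribution and $\tau=\gamma_\lambda/[2(1+\lambda)]$. The substitution $s=2y\mu$ turns (14) into

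$$
\rho(y)=\frac{2\,(2|y|)^{2M+1}}{(2\pi)^{3/2}(M-1)!}\int_{-1}^1\!d\lambda\int_0^\infty\!d\mu\,
\Big(1+\lambda+\mu+\frac1\mu\Big)[\mu(1+\lambda)]^M e^{-2y^2(\lambda^2+\mu^2+2\mu)} . \tag{18}
$$

This is a sum of three products of one-dimensional integrals.

*Large $|y|$, $v=0$.* We use $2y\lambda$ as integration variable in (13). Then $\mathcal B/4y^2\to1$, and dominated convergence gives $\rho(y)\to1/\pi$ for every choice of leads.

*Strong drift.* The variable $vb$ is an energy in units of $1/N$. For $v\to\infty$,

$$
F(\omega/v)\to\int_{-1}^1 d\lambda\,\mathbb E[\omega-\gamma_\lambda]_+
$$

locally uniformly in $\omega$. Hence $v^{-2}\rho(\omega/v)$ tends weakly to $(2\pi)^{-1}\int_{-1}^1 d\lambda\,f_\lambda(\omega)$, where $f_\lambda$ is the density of $\gamma_\lambda$. This is the density of resonances found in Ref. [7].

*Closed system, $v=0$.* When all $T_c\to0$, the term $\gamma_\lambda$ drops out of (15). For $y>0$, the integrand of (16) becomes $\partial_\lambda[2\lambda^2\Phi(2\lambda y)]$, and $F'(0+)=\sqrt{2/\pi}$. Thus $\rho$ tends weakly to

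$$
\pi^{-1}\,{\rm erf}(\sqrt2|y|)+\sqrt2\,\pi^{-3/2}\,\delta(y).
$$

The error-function profile is the one found for the Wilson operator at large lattice spacing [11].

## 3 Asymptotic Behavior for Small $y$

From here on we put $v=0$.

### 3.1 Leading Term

Integration over the simplex $\sum_c\alpha_c\varepsilon_c=\gamma$ shows that $f_\lambda(\gamma)$ equals

$$
\frac{\gamma^{M-1}}{(M-1)!}\prod_c2(\kappa_c+\lambda)
$$

times a factor between $e^{-K\gamma}$ and $1$. For $0<y\le1$ we also have $\mathcal B=s^2+O(y(1+s))$. Both estimates are uniform in $\lambda$. We insert them in (14) and use

$$
\int_0^\infty s^{M+1}\varphi(s)\,ds=\frac{2^{M/2}\,\Gamma(M/2+1)}{\sqrt{2\pi}} .
$$

The result is

$$
\rho(y)=A_1|y|^{M-1}+O(|y|^M),\qquad
A_1=\frac{2^{3M/2}\,\Gamma(M/2+1)}{(2\pi)^{3/2}(M-1)!}\int_{-1}^1\prod_c(\kappa_c+\lambda)\,d\lambda . \tag{19}
$$

At finite $M$, therefore, every strip around the real axis contains a positive density of poles. Integration over a disc gives

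$$
\int_{|b|<r}\rho\;dx\,dy=A_2\,r^{M+1}+O(r^{M+2}),\qquad
A_2=\frac{\sqrt\pi\,\Gamma(M/2)}{\Gamma((M+3)/2)}\,A_1 . \tag{20}
$$

### 3.2 The Radius of Convergence

Let $R_N$ be the radius of convergence of the Taylor series of $g$ at $b=0$. By Lemma 1, $R_N=\min_j|b_j|$. To turn (20) into a statement about $R_N$, we must show that a small disc rarely contains two poles.

Let $n$ be the number of poles in $|b|<r$, where $r\le1/2$. Then

$$
0\le\mathbb E\,n-\mathbb P(R_N<r)\le\mathbb E\,[n\,1_{n\ge2}] .
$$

The last average is the integral of (7) over the disc, with the weight $1_{n\ge2}$ inserted. If $n\ge2$, the polynomial $J(z)$ of Eq. (6) has a zero in the disc. In that case $|J(b)|\le2r\max_{|z|\le1/2}|J'(z)|$. Cauchy's formula and the Schwarz inequality then give

$$
|J(b)|^2\,1_{n\ge2}\le Kr^2\int_0^{2\pi}|J(e^{i\vartheta})|^2\,d\vartheta .
$$

By the first bound in (10), the weighted density is at most $Kr^2|y|^{M-1}$. Its integral over the disc is at most $Kr^{M+3}$. We have thus obtained the following result.

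**Theorem 2.** *Let $v=0$, and let each lead carry at least one channel. For $0<r\le1/2$ and all large $N$,*

$$
0\le\int_{|b|<r}\rho_N\,dx\,dy-\mathbb P(R_N<r)\le Kr^{M+3}.
$$

*Hence both the upper and the lower limit of $\mathbb P(R_N<r)$ for $N\to\infty$ equal $A_2r^{M+1}+O(r^{M+2})$. The moment $\mathbb E\,R_N^{-\nu}$ stays bounded as $N\to\infty$ if $0<\nu<M+1$, and tends to infinity if $\nu\ge M+1$.*

The boundedness of the moments follows from (10), and their divergence from Fatou's lemma. For two ideal channels,

$$
A_2\,r^{3}=\frac{256}{9\,(2\pi)^{3/2}}\,r^3\approx1.81\,r^3 .
$$

These exponents are the ones met by GPW. Their coefficient of $t^j\propto b^{2j}$ exists for $j\le M/2$, which is exactly the range in which $\mathbb E\,R_N^{-2j}$ is bounded. The power $r^3$ matches their numerical term $|b|^3$.

Heuristically, a power series in $b$ fails in a fraction of the samples proportional to $|b|^{M+1}$, and these samples leave a term of that order in the average. We offer this as an interpretation only. The singular term of $C$ is not derived here.

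### 3.3 The Density as a Discontinuity

The whole function $\rho$, and not only its leading term, can be read off from a branch cut in $t$. For $t>0$ we define

$$
\mathcal P(t)=\int_{-1}^1d\lambda\int_1^\infty d\mu\;
\frac{1-e^{-2t(\mu^2-\lambda^2)}}{(\mu-\lambda)^2}\prod_c\frac{\kappa_c+\lambda}{\kappa_c+\mu}. \tag{21}
$$

The domain, the exponential and the channel factor are those of the supersymmetric expression in Ref. [7] for the parametric autocorrelation of the Wigner delay time. The denominator undoes the two energy derivatives. At the level of that calculation, $\mathcal P(t)$ is proportional to the variance of the change of $\arg\det S$ between two fields. We neither prove nor use this interpretation.

For $t=|t|e^{i\vartheta}$ with $|\vartheta|\le\pi$, we rotate the $\mu$ path to the ray $1+e^{-i\vartheta/2}\mathbb R_+$. On this ray the channel factor has modulus at most one and the exponential decays. Near $\lambda=\mu=1$ the integrand is $O(1/|\mu-\lambda|)$, which is integrable. The rotation therefore continues $\mathcal P$ to the plane cut along $t\le0$, with boundary values on both sides of the cut.

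On the other hand, Eq. (15) gives

$$
\mathbb E\,e^{2(\mu-\lambda)\xi_\lambda}=e^{2y^2(\mu^2-\lambda^2)}\prod_c\frac{\kappa_c+\lambda}{\kappa_c+\mu}.
$$

Laplace inversion yields, for $|\lambda|<1$,

$$
\mathbb E[\xi_\lambda]_+=\frac1{4\pi i}\int_{1-i\infty}^{1+i\infty}d\mu\;
\frac{e^{2y^2(\mu^2-\lambda^2)}-1}{(\mu-\lambda)^2}\prod_c\frac{\kappa_c+\lambda}{\kappa_c+\mu}.
$$

The subtracted term integrates to zero, as is seen by closing the path to the right. The vertical line is the difference of the two rays with $\vartheta=\mp\pi$. The jump of $\mathcal P$ at $t=-y^2$ is thus $4\pi iF(y)$, and Theorem 1 takes the following form.

**Corollary.** *For $v=0$ and $y\ne0$, the function (21) satisfies*

$$
\rho(y)=\frac1{4\pi^2}\frac{d^2}{dy^2}\,{\rm Im}\,\mathcal P(-y^2+i0).
$$

## 4 Many Channels and the Squared Lorentzian

We take ideal leads and $v=0$, and let $M\to\infty$ in the limiting density (18). We put $y_0=\sqrt{M/8}$.

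We begin with $|y|<y_0$. Since $\xi_\lambda\le\xi_1$, the Schwarz inequality gives

$$
|F'(y)|=\Big|\int_{-1}^1d\lambda\,\mathbb E\big[(Z+4\lambda y)1_{\xi_\lambda>0}\big]\Big|
\le2(1+4|y|)\,\mathbb P(\xi_1>0)^{1/2}.
$$

In particular $F'(0\pm)=0$. The mean number of poles per unit length in the strip $|y|<\theta y_0$ is therefore $F'(\theta y_0)/\pi$. At $y=\theta y_0$ we have, for every $\eta>0$,

$$
\mathbb P(\xi_1>0)\le\mathbb E\,e^{4\eta\xi_1}
=\exp\big\{M[\theta^2(\eta+\eta^2)-\ln(1+\eta)]\big\}.
$$

If $\theta<1$, the exponent is negative for small $\eta$.

For the profile we define $\ell>0$ by $\ell(1+\ell)=M/4y^2$. The value $\ell=1$ corresponds to $|y|=y_0$. The exponent in (18),

$$
M\ln[\mu(1+\lambda)]-2y^2(\lambda^2+\mu^2+2\mu),
$$

is strictly concave on $\lambda>-1$, $\mu>0$. Its maximum lies at $\lambda=\mu=\ell$ and equals $M\ln(M/4y^2)-M$. The second derivatives there, with respect to $\lambda$ and $\mu$, are

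$$
-4y^2\,\frac{1+2\ell}{1+\ell},\qquad -4y^2\,\frac{1+2\ell}{\ell}.
$$

Laplace's method applies uniformly for $\ell$ in a compact subset of $(0,\infty)$. Without the restriction $\lambda<1$, it gives, together with Stirling's formula, the value

$$
\frac{\ell(1+\ell)}{\pi(1+2\ell)}\Big(1+2\ell+\frac1\ell\Big).
$$

The restriction truncates the Gaussian integral over $\lambda$. We have proved:

**Theorem 3.** *Let the leads be ideal and $v=0$, and let $M\to\infty$ after $N\to\infty$. For fixed $0<\theta<1$, the mean number of poles per unit length in the strip $|y|<\theta\sqrt{M/8}$ is exponentially small in $M$. Uniformly for $|y|/\sqrt M$ in compact subsets of $(0,\infty)$,*

$$
\rho(y)=\frac{(1+\ell)(1+\ell+2\ell^2)}{\pi(1+2\ell)}\;
\Phi\Big(2|y|(1-\ell)\sqrt{\frac{1+2\ell}{1+\ell}}\,\Big)+o(1). \tag{22}
$$

At the edge $|y|=y_0$, the density rises from zero to $8/3\pi$ over a distance of order one. Far from the edge it approaches $1/\pi$.

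The empty strip has full width $2y_0=\sqrt{M/2}$. This is exactly Efetov's value [3,4] of the correlation field $b_d$ in the squared Lorentzian $[1+(b/b_d)^2]^{-2}$. The singularities of that function, $b=\pm ib_d$, thus lie at the field difference between the two edges of the strip.

## 5 Summary and Conclusions

We have located the singularities of a single magnetoconductance trace in the GUE model of a chaotic microstructure, at zero temperature and at the band center. In the limit of large dimension, their mean density is given by Eq. (17) for every fixed number of channels and all transmission coefficients. With growing level drift, it passes over into the known density of resonances in the energy plane.

The same density reproduces the characteristic scales of both regimes of the autocorrelation function. For many ideal channels, the poles avoid a strip whose width is the correlation field. For few channels, they reach the real axis with density $|y|^{M-1}$. The inverse moments of the radius of convergence then diverge from order $M+1$ on, which is where the expansion of GPW ends.

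We have not calculated the correlations between poles, apart from the bound in Theorem 2. The neighborhood of zero field, where time-reversal symmetry is only partly broken, also lies outside the model.

## 6 Appendices

### 6.1 Absence of Cancellations

We prove Lemma 1. Put $d^{\#}(b)=d(b^*)^*$. Then $g=U/(d\,d^{\#})$, where $U$ is a polynomial in $b$. The coefficients of $U$ and $d$ are polynomials in the real and imaginary parts of the matrix elements.

The Lemma asserts that three such polynomials are nonzero almost surely: the leading coefficient of $d$, the discriminant of $d\,d^{\#}$, and the resultant of $U$ and $d\,d^{\#}$. It is enough to find one pair of Hermitean matrices for which all three are nonzero.

We choose the pair so that $H(b)=(b-H_0)/\eta$ with small $\eta>0$. The Hermitean matrix $H_0$ is taken to have simple eigenvalues $E_j$, and normalized eigenvectors $\phi_j$ without vanishing components. Put $\omega_j=\phi_j^\dagger\Omega\phi_j>0$. Block inversion shows that for $\eta\to0$,

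$$
D(E_j+\eta z)^{-1}\to\frac{\phi_j\phi_j^\dagger}{z-i\omega_j},\qquad
g(E_j+\eta z)\to\frac{g_j}{z^2+\omega_j^2},\quad g_j>0,
$$

locally uniformly in $z\ne\pm i\omega_j$.

We integrate over small circles around $\pm i\omega_j$. For small $\eta$, the first limit gives a non-real zero of $d$ near each point $E_j+i\eta\omega_j$. The second gives a pole of $g$ near each of the $2N$ points $E_j\pm i\eta\omega_j$. Since $d\,d^{\#}$ has degree $2N$, all its zeros are simple, and none of them is a zero of $U$.

### 6.2 The Duality Formula

We prove Eq. (8). Put $\beta_1=b/\sqrt N$, $\beta_2=b^*/\sqrt N$ and $G_j=\tilde H^{(I)}+\beta_j\tilde H^{(II)}$, so that $G_2=G_1^\dagger$. For fixed matrices $V_1,V_2$, we write $\det(G_j+V_j)$ as the integral of $\exp[\bar\chi_j(G_j+V_j)\chi_j]$ over Grassmann vectors. Wick's theorem gives

$$
\mathbb E\exp\sum_j\bar\chi_jG_j\chi_j
=\exp\Big(-\frac1{2N}\sum_{j,l}(1+\beta_j\beta_l)(\bar\chi_j\chi_l)(\bar\chi_l\chi_j)\Big).
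$$

The right-hand side is also the average of $\exp\sum_{j,l}Y_{jl}\bar\chi_j\chi_l$ over any centered Gaussian $2\times2$ matrix $Y$ with

$$
\mathbb E\,Y_{jl}Y_{l'j'}=-\delta_{jj'}\delta_{ll'}\,\frac{1+\beta_j\beta_l}N .
$$

If $p$ has density $(N/\pi)^2e^{-N|p|^2}$, such a matrix is

$$
Y=\begin{pmatrix}q_1-vb/N&w\\ -w^*&q_2-vb^*/N\end{pmatrix}.
$$

All Grassmann expansions are finite, so no question of convergence arises. We take $V_1=V+vb/N$ and $V_2=V_1^\dagger$, and integrate out the Grassmann vectors. This gives

$$
\mathbb E|\det(\tilde H(b)+V)|^2
=\mathbb E\det\begin{pmatrix}V+q_1&w\\ -w^*&V^\dagger+q_2\end{pmatrix}
=\mathbb E\det\big[|w|^2+(V^\dagger+q_2)(V+q_1)\big].
$$

The last determinant has dimension $N-1$. The $N-1-k$ directions on which $V$ and $V^\dagger$ vanish produce the factor $\Lambda^{N-1-k}$ of Eq. (8).
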